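\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\ed}{\overset{d}{=}}
\newcommand{\cd}{\overset{d}{\to}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Domains of Attraction of M-estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
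\maketitle

\begin{abstract}
Limit theorems for $M$-estimators start from regularity of the population loss and of the parameter space, such as a Taylor expansion and a tangent cone. We determine exactly what is needed. For Lipschitz losses and for cube-root type losses, in any dimension, without convexity and under arbitrary constraints, the estimator has a non-trivial limiting distribution if and only if the sets of nearly optimal parameters have a regularly varying radius, with index in an explicit range, and an asymptotic shape. This gives all the limiting distributions and their domains of attraction. We then show that, at polynomial rates and apart from a one-dimensional exception, asymptotic median unbiasedness of linear contrasts forces the shape and the limit to be symmetric. In these problems symmetry, known to be sufficient for the median unbiasedness on which HulC relies, is therefore also necessary.
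\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\xi_1,\ldots,\xi_n$ be IID observations, $L$ a loss function and $\Theta\subseteq\R^p$ a parameter space. Put $\M(\phi)=\E L(\phi,\xi_1)$ and $\M_n(\phi)=n^{-1}\sum_iL(\phi,\xi_i)$, and let $\theta_0$ and $\hth_n$ minimize $\M$ and $\M_n$ over $\Theta$. Inference for $\theta_0$ usually begins with a statement of the form
\begin{equation}\label{eq:limit}
r_n(\hth_n-\theta_0)\cd W,\qquad \PP(W=0)<1,
\end{equation}
for some numbers $r_n>0$. To prove it, one splits the localized objective into a mean zero noise and a deterministic drift, assumes enough for both to converge, and passes to the limit in the minimizer. This is the route of \citet{KP}, \citet{Geyer}, \citet{Knight} and \citet{Shapiro}; see \citet{Brunel} for recent work on convex problems. \citet{Pflug} sorted the limits by their noise, which is linear (Class I), a non-linear Gaussian process (Class II) or a Poisson process (Class III).

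\citet{BK} used this classification to study HulC \citep{HulC}. This method reports the range of $B$ independent estimates of a scalar, and has asymptotic coverage at least $1-2^{1-B}$ if their median bias vanishes. The median bias of an estimator $\widehat\tau$ of $\tau$ is
\[
\bigl(1/2-\min\{\PP(\widehat\tau\ge\tau),\PP(\widehat\tau\le\tau)\}\bigr)_+ .
\]
They proved that an even drift and an even noise give a symmetric $W$, and obtained converses for Class I. Two questions precede and follow that analysis. It takes convergence of the drift as given: can \eqref{eq:limit} hold without it, and which $W$ can occur? And HulC needs only median unbiasedness: how much is lost by asking for symmetry?

The first question is the domain of attraction problem. It was solved for sample maxima by \citet{Gnedenko} and for sample quantiles by \citet{Smirnov}; \citet{Ferger} treats minimizers of convex $U$-processes on the line. In these cases monotonicity turns $\{\hth_n\le t\}$ into an event about a single average. No such reduction is available for a multivariate parameter or a non-convex loss, and we know of no earlier solution in either setting.

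We solve the problem for Classes I and II. Our assumptions on the noise are the standard ones. On $\M$ and $\Theta$ we assume only that the minimum is well separated and, in Class II, that the Poisson regime is excluded. The answer is expressed through the sets
\[
E_\eps=\{\phi-\theta_0:\ \phi\in\Theta,\ \M(\phi)\le\M(\theta_0)+\eps\}.
\]
\begin{enumerate}
\item A limit \eqref{eq:limit} exists if and only if the radius of $E_\eps$ is regularly varying, with an index $\kappa$ in an explicit range, and $E_\eps$ rescaled to unit radius converges to a set $K$. In Class I, the sets are first replaced by their convex hulls. For a given noise, the limits up to scale correspond one-to-one to the pairs $(K,\kappa)$ (Theorems~\ref{thm:suff} and~\ref{thm:nec}).
\item If the rate is polynomial, almost every linear contrast is asymptotically median unbiased if and only if $K=-K$, that is, if and only if $W$ is symmetric. The exception is Class I with a one-dimensional $K$ (Theorem~\ref{thm:med}).
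\end{enumerate}
The main work lies in the two necessity statements. They imply, for example, a necessary and sufficient condition for asymptotic normality, and the necessity of Chernoff regularity for constrained estimators with a quadratic population loss.

Section~\ref{sec:setup} gives the assumptions and examples. Sections~\ref{sec:suff} and~\ref{sec:nec} treat sufficiency and necessity for~\eqref{eq:limit}. Section~\ref{sec:med} concerns median unbiasedness, and Section~\ref{sec:conc} lists what remains open. All proofs are in the supplement.

\section{Localization of $M$-estimators}\label{sec:setup}
\subsection{Drift and Noise}
The loss is assumed to be defined and integrable on $\Theta$ and on the closed ball of radius $\delta_0$ around $\theta_0$. Suprema and estimators are assumed measurable. Write
\begin{align*}
m(x)&=\M(\theta_0+x)-\M(\theta_0)\ \text{ if }\theta_0+x\in\Theta,\qquad m(x)=+\infty\ \text{ otherwise},\\
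\G_n(x)&=(\M_n-\M)(\theta_0+x)-(\M_n-\M)(\theta_0).
\end{align*}
Then $E_\eps=\{m\le\eps\}$, and its radius is $\rho(\eps)=\sup\{\|x\|:x\in E_\eps\}$. We consider two classes of limiting noise $\bS$, each with an index $h$ and an operation $A\mapsto[A]$ on sets.
\begin{description}
\item[Class I.] $\bS(u)=\ip uY$ with $Y\sim N(0,\Sigma)$ and $\Sigma$ positive definite. Here $h=1$ and $[A]$ is the closed convex hull of $A$.
\item[Class II.] $\bS$ is the continuous mean zero Gaussian process with $\bS(0)=0$ and
\[
\E(\bS(u)-\bS(v))^2=\int|\ip s{u-v}|\,\nu(ds),
\]
where $\nu$ is a finite measure on the unit sphere whose support spans $\R^p$. This is Pflug's covariance; for $p=1$ it gives two-sided Brownian motion. Here $h=1/2$ and $[A]$ is the closure of $A$.
\end{description}
In both classes $\bS(b\,\cdot)\ed b^h\bS$ for $b>0$, and $\bS(-\,\cdot)\ed\bS$. For each scale $\delta>0$, the vector $(\hth_n-\theta_0)/\delta$ minimizes $\D_{n,\delta}+\bS_{n,\delta}$, where
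\[
\D_{n,\delta}(u)=\sqrt n\,\delta^{-h}m(\delta u),\qquad \bS_{n,\delta}(u)=\sqrt n\,\delta^{-h}\G_n(\delta u).
\]
The constraints are part of the drift $\D_{n,\delta}$. Call a sequence of pairs $(n,\delta)$ \emph{local} if $n\to\infty$, $\delta\to0$ and, in Class II, $n\delta\to\infty$. The following assumptions are in force throughout.
\begin{enumerate}[label=\textbf{(B\arabic*)},ref=(B\arabic*)]
\item\label{B1} $\hth_n\to\theta_0$ in probability, and $\rho(\eps)\to0$ as $\eps\downarrow0$.
\item\label{B2} Along every local sequence, $\bS_{n,\delta}\cd\bS$ uniformly on compact sets. Moreover, $\E\sup_{\|u\|\le1}|\bS_{n,\delta}(u)|$ is bounded over $n\ge1$ and $\delta\le\delta_0$.
\item\label{B3} In Class II, $\rho(\eps)/\eps\to\infty$ as $\eps\downarrow0$.
\end{enumerate}
Assumption~\ref{B3} holds if $\M$ has derivative zero at $\theta_0$ along some segment in $\Theta$. It excludes the kinks that lead to Class III.

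\subsection{Examples}
\begin{example}[Lipschitz Losses]\label{ex:lip}
Suppose that $L(\cdot,\xi)$ is Lipschitz near $\theta_0$ with a square integrable constant, is almost surely differentiable at $\theta_0$, and has a gradient there with non-singular covariance. Then \ref{B2} holds in Class I \citep[Lemma 19.31 and the proof of Corollary 5.53]{vdV}. This includes medians, LAD regression, and many non-convex and constrained problems.
\end{example}

\begin{example}[Threshold Losses]\label{ex:thr}
Let $\xi=(H,T,X)$ and $L(\phi,\xi)=H\mathbf 1\{T\le\ip X\phi\}$, with $H$ and $X$ bounded. Suppose that $T$ has a bounded conditional density $f(t|x)$, and that $\E[H^2|T=t,X=x]f(t|x)$ has a limit $w(x)$ as $t\to\ip x{\theta_0}$, with $\E[w(X)XX^\top]$ non-singular. The increments over a ball of radius $\delta$ form a VC class with a bounded envelope of second moment $O(\delta)$. By Theorems 2.11.22 and 2.14.1 of \citet{VW}, \ref{B2} holds in Class II with $\E(\bS(u)-\bS(v))^2=\E[w(X)|\ip X{u-v}|]$. For the maximum score estimator $H=\pm1$. Then \ref{B2} concerns only the design, and the choice probability can be any measurable function.
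\end{example}

\section{Sufficient Conditions for a Limiting Distribution}\label{sec:suff}
A \emph{shape} is a compact set $K=[K]$ with $\max_{x\in K}\|x\|=1$ and $tK\subseteq K$ for $0\le t\le1$. It may have empty interior. For a shape $K$ and $0\le\kappa<1/h$, define
\[
D_{K,\kappa}(u)=\inf\{t>0:u\in t^\kappa K\},\qquad W_{K,\kappa}=\argmin_{u\in\R^p}\ \bS(u)+D_{K,\kappa}(u).
\]
For $\kappa>0$ the drift is the Minkowski gauge of $K$ raised to the power $1/\kappa$. For $\kappa=0$ it is zero on $K$ and infinite elsewhere. The minimizer exists and is unique almost surely (Lemma~\ref{lem:value}).

A positive function $\rho$ is regularly varying at zero with index $\kappa$ if $\rho(t\eps)/\rho(\eps)\to t^\kappa$ as $\eps\downarrow0$, for every $t>0$. Our condition on the population problem is the following.
\begin{enumerate}[label=\textbf{(R)},ref=(R)]
\item\label{R} The radius $\rho$ is regularly varying at zero with index $\kappa\in[0,1/h)$, and $[E_\eps]/\rho(\eps)$ converges to a compact set $K$ in the Hausdorff metric as $\eps\downarrow0$.
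\end{enumerate}

\begin{theorem}\label{thm:suff}
Under \ref{R}, the set $K$ is a shape, there is a sequence $\eps_n\to0$ with $\sqrt n\,\eps_n\sim\rho(\eps_n)^h$, and
\[
(\hth_n-\theta_0)/\rho(\eps_n)\cd W_{K,\kappa}.
\]
The rate $1/\rho(\eps_n)$ is regularly varying in $n$ with index $\beta=\kappa/(2-2h\kappa)$.
\end{theorem}

A quadratic loss has $\kappa=1/2$, which gives $\beta=1/2$ in Class I and $\beta=1/3$ in Class II.

\begin{remark}
Every shape occurs, with every $\kappa\in[0,1)$ in Class I and every $\kappa\in[0,1]$ in Class II; larger values are excluded by \ref{B3}. Indeed, start from a lower semicontinuous loss with a continuous mean that satisfies \ref{B2}. Take $\Theta=\theta_0+\delta_0K$, subtract the mean, and add $\psi(g(\phi-\theta_0))$ on $\Theta$. Here $g$ is the gauge of $K$, and $\psi$ is continuous and strictly increasing with $\psi(t)=o(t)$. The noise is unchanged and $E_\eps=\psi^{-1}(\eps)K$ for small $\eps$, so it suffices to give $\psi^{-1}$ the index $\kappa$.
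\end{remark}

\section{Necessary Conditions for a Limiting Distribution}\label{sec:nec}
Our main result is that Theorem~\ref{thm:suff} accounts for every limit.

\begin{theorem}\label{thm:nec}
Suppose that \eqref{eq:limit} holds for some sequence $r_n>0$ and some random vector $W$. Then \ref{R} holds, $r_n\rho(\eps_n)\to c$ for some $c\in(0,\infty)$, and $W\ed cW_{K,\kappa}$. Given the law of $\bS$, the law of $W$ determines $c$, $K$ and $\kappa$.
\end{theorem}

Nothing is assumed about $r_n$, and $W$ may have atoms or a lower-dimensional support. The theorem shows that the existence of a limit depends on the noise only through its class.

The proof uses a uniqueness statement in the role that uniqueness of characteristic functions plays for sums. A \emph{drift} is a lower semicontinuous $D:\R^p\to[0,\infty]$ with $D(0)=0$. It is \emph{admissible} if $\bS+D$ attains its infimum almost surely, and the minimizer is then denoted by $W_D$. Let $\overline D$ be the greatest lower semicontinuous convex minorant of $D$ in Class I, and $D$ itself in Class II.

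\begin{proposition}\label{prop:id}
If $D_1$ and $D_2$ are admissible and $W_{D_1}\ed W_{D_2}$, then $\overline D_1=\overline D_2$.
\end{proposition}

In Class I this is uniqueness of monotone transport maps \citep{McCann}, the tool used by \citet{BK}. For finitely many parameter values it is the inversion of choice probabilities in \citet{HM}. We use the same exchange inequality, together with Cameron--Martin shifts. Theorem~\ref{thm:nec} then follows by comparing sample sizes $n$ and $\lambda n$, in the manner of \citet{Lamperti}, and by showing that nearly optimal parameters cannot lie at scales larger than that of the estimator.

The first corollary identifies the domains of attraction of the normal and Kim--Pollard limits. Let $q(u)=\ip u{Vu}/2$ for a positive definite matrix $V$.

\begin{corollary}[Classical Limits]\label{cor:classical}
Let $r_n=n^{1/2}$ in Class I and $r_n=n^{1/3}$ in Class II. Then $r_n(\hth_n-\theta_0)\cd W_q$ if and only if $[E_\eps]/\sqrt\eps\to\{q\le1\}$. In Class I, some normalization gives a non-singular mean zero normal limit if and only if \ref{R} holds with $\kappa=1/2$ and with $K$ a full-dimensional ellipsoid centered at zero.
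\end{corollary}

If $\M$ is convex and $\theta_0$ is an interior point, the first condition says that $m(x)=q(x)+o(\|x\|^2)$. The usual second-order expansion is then necessary.

Recall that $\Theta$ is Chernoff regular at $\theta_0$ if $(\Theta-\theta_0)/\delta$ converges in the Painlev\'e--Kuratowski sense as $\delta\downarrow0$; the limit is the tangent cone. \citet{Geyer} proved that this suffices in Class I, and \citet{BK} note that convergence may fail without it. In fact it always fails.

\begin{corollary}[Constraints]\label{cor:chernoff}
Suppose that $\M(\theta_0+x)-\M(\theta_0)=q(x)+o(\|x\|^2)$. In either class, \eqref{eq:limit} holds for some $r_n$ if and only if $\Theta$ is Chernoff regular at $\theta_0$ with a tangent cone other than $\{0\}$.
\end{corollary}

\paragraph{Example~\ref{ex:lip} (Revisited).}
For the sample median, the shapes are the intervals $[-a,b]$ with $a,b\ge0$ and $\max\{a,b\}=1$. For $\kappa>0$ the limit is a signed power of a normal variable, scaled differently on the two sides. For $\kappa=0$ it takes the values $-a$ and $b$ with equal probability. These are the laws of \citet{Smirnov}.

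\paragraph{Example~\ref{ex:thr} (Revisited).}
Let $X=1$ and $H=\pm1$, let $T$ be uniform on $\Theta=[-1/4,1/4]$, and put $g(t)=\E[H|T=t]$, so that $m(x)=2\int_0^xg$ in the following two cases. If $g(t)=t(2+\sin\log|t|)$, then $m(x)/x^2$ is a positive, non-constant, periodic function of $\log|x|$. No normalization gives a limit. If $g(t)=t(2+\sin\log\log(1/|t|))$, then $\M$ again has no second derivative at zero, but \ref{R} holds with $K=[-1,1]$ and $\kappa=1/2$. The estimator is attracted to Chernoff's distribution.

\section{Necessary Conditions for Median Unbiasedness}\label{sec:med}
For a general random vector, median unbiasedness of contrasts concerns only the direction $W/\|W\|$, and is much weaker than symmetry. For the limits found above, the two properties coincide.

\begin{theorem}\label{thm:med}
Suppose that \eqref{eq:limit} holds, and let $(K,\kappa)$ be given by Theorem~\ref{thm:nec}. Assume that $\kappa>0$ and, in Class I, that $K$ is not contained in a line. The following are equivalent.
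\begin{enumerate}[label=(\alph*)]
\item For Lebesgue almost every $a\in\R^p$, the median bias of $\ip a{\hth_n}$ for $\ip a{\theta_0}$ tends to zero.
\item $W\ed-W$.
\item $K=-K$.
\end{enumerate}
If $\PP(W=0)=0$, which always holds in Class II, then for each $B\ge2$ they are also equivalent to the following.
\begin{enumerate}[label=(\alph*),start=4]
\item For almost every $a$, the HulC interval for $\ip a{\theta_0}$ based on $B$ batches of size $n$ has asymptotic coverage at least $1-2^{1-B}$.
\end{enumerate}
\end{theorem}

The exception is needed, since univariate Class I limits are median unbiased for every convex drift \citep{BK}. That property does not survive in higher dimensions, nor in Class II even when $p=1$. The reason is that the direction of the minimizer already determines the shape.

\begin{proposition}\label{prop:ang}
Let $K_1,K_2$ be shapes, $0<\kappa<1/h$ and $W_i=W_{K_i,\kappa}$. In Class I, assume that each $K_i$ has dimension at least two and contains zero in its relative interior. Then $W_i\ne0$ almost surely, and $W_1/\|W_1\|\ed W_2/\|W_2\|$ implies $K_1=K_2$.
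\end{proposition}

In Class I this is a form of the uniqueness theorem for integral curvature \citep{Aleksandrov}, which \citet{Oliker} related to optimal transport. Our proof covers both classes at once.

\paragraph{Example~\ref{ex:lip} (Revisited).}
Consider LAD regression with an intercept, a finite non-singular $\E XX^\top$, and median zero errors independent of $X$. Let the error density have distinct positive one-sided limits $f_\pm$ at zero, as in \citet{Knight}. Then $\kappa=1/2$, and $K$ is a sublevel set of
\[
u\mapsto\E\bigl[f_+\ip Xu_+^2+f_-\ip Xu_-^2\bigr].
\]
This function is not even along the intercept. Hence, as soon as $p\ge2$, HulC asymptotically undercovers for a set of contrasts of positive measure.

\medskip
The classification also provides a remedy. Regular variation of the rate is a standard assumption in subsampling with an unknown rate \citep{BPR}. By Theorem~\ref{thm:nec} it is automatic, so Richardson extrapolation can be used to produce symmetry.

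\begin{corollary}[HulC without Symmetry]\label{cor:extrap}
Suppose that \eqref{eq:limit} holds with $\kappa>0$ and $\PP(W=0)=0$. Let $\hth_n^{(j)},\hth_{2n}^{(j)}$, $1\le j\le B$, be computed from independent samples of sizes $n$ and $2n$, and let $\gamma\ge1/(2^\beta-1)$. For almost every $a$, the range of the $2B$ numbers
\[
\ip a{\hth_{2n}^{(j)}},\qquad \ip a{\hth_{2n}^{(j)}+\gamma(\hth_{2n}^{(j)}-\hth_n^{(j)})}
\]
covers $\ip a{\theta_0}$ with asymptotic probability at least $1-2^{1-B}$.
\end{corollary}

For instance, $\gamma=4$ works for every shape allowed here and every rate with $\beta\ge1/3$.

\section{Conclusions}\label{sec:conc}
For the two Gaussian classes, we have found all limiting distributions of $M$-estimators centered at the target and scaled by a scalar, together with their domains of attraction. The existence of a limit, its symmetry and, at polynomial rates, median unbiasedness can all be read from the nearly optimal sets of the population problem.

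Three matters are not settled here. In Class III the drift and the noise share the same Poisson intensities and minimizers are typically not unique, so our argument does not apply. Matrix normalizations may reveal further structure when $K$ is lower-dimensional. Finally, Theorem~\ref{thm:med} assumes a limit at a polynomial rate, and we do not know whether vanishing median bias forces approximate symmetry without that assumption.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}\Large\bf Supplement to ``On the Domains of Attraction of M-estimators''\end{center}

\section{Auxiliary Results}
\subsection{Standard Facts}
We use three results of \citet{BGT}.
\begin{itemize}
\item (Theorem 1.5.6, Potter's bound.) If $\rho$ is regularly varying at zero with index $\kappa<\kappa'$, then $\rho(\eps')/\rho(\eps)\le2(\eps'/\eps)^{\kappa'}$ for all sufficiently small $\eps\le\eps'$.
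\item (Theorem 1.5.12.) If $f$ is regularly varying at zero with index $-b<0$, there is a function $g$, regularly varying at infinity with index $-1/b$, such that $f(g(x))\sim x$.
\item (Theorem 1.9.5.) If $\delta_{\lfloor\lambda n\rfloor}/\delta_n$ has a limit in $(0,\infty)$ for every $\lambda>0$, then $x\mapsto\delta_{\lfloor x\rfloor}$ is regularly varying. In particular, the limit is a power of $\lambda$ and $\delta_{n+1}/\delta_n\to1$.
\end{itemize}

Functions $f_j$ epi-converge to $D$ if, at every $u$, $\liminf f_j(u_j)\ge D(u)$ for all $u_j\to u$, and $f_j(u_j)\to D(u)$ for some $u_j\to u$. Every sequence of non-negative functions vanishing at zero has an epi-convergent subsequence, whose limit is a drift \citep[Theorem 7.6]{RW}. Suppose also that the sets $F_j=\{f_j\le t\}$, for some $t>0$, are uniformly bounded. Along a further subsequence their closures converge in the Hausdorff metric to a compact set $F$, and the definitions give
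\begin{equation}\label{eq:level}
\{D<t\}\subseteq F\subseteq\{D\le t\},\qquad [F_j]\to[F].
\end{equation}

\subsection{Shifts of the Noise}
\begin{lemma}\label{lem:shift}
There is a linear space $\mathcal H$ of Lipschitz functions vanishing at zero, linear in Class I and bounded in Class II, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For $k\in\mathcal H$, the laws of $\bS+k$ and $\bS$ are mutually absolutely continuous.
\item If $F$ is measurable and $F(\bS+k)=F(\bS)$ almost surely for each $k\in\mathcal H$, then $F(\bS)$ is almost surely constant.
\item On any ball, any linear function agrees with an element of $\mathcal H$.
\item In Class II, for each $u_0$ there is $k\in\mathcal H$ with $k(u)-k(u_0)\ge\min\{\|u-u_0\|,1\}$ for all $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
In Class I take all linear functions. In Class II, represent $\bS(u)$ as the integral of
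\[
e_u(s,t)=\mathbf 1\{0<t\le\ip su\}-\mathbf 1\{\ip su<t\le0\}
\]
against Gaussian white noise with control measure $\nu(ds)\,dt$. Let $\mathcal H$ consist of the functions $k(u)=\iint g\,e_u\,d\nu\,dt$, where $g$ is bounded and has bounded support. Then (i) is the Cameron--Martin theorem.

For (ii), choose an orthonormal basis of $L^2(\nu\otimes dt)$ consisting of such functions $g$. Then $F(\bS)$ is a function of IID normal coordinates that is almost surely invariant under each translation of finitely many of them. By Fubini's theorem it is a tail variable up to null sets, and Kolmogorov's zero--one law applies.

For (iii), let $\Gamma=\int ss^\top d\nu$. The choice $g=\ip s{\Gamma^{-1}y}\mathbf 1\{|t|\le R\}$ gives $k(u)=\ip yu$ for $\|u\|\le R$. For (iv), the choice $g=\operatorname{sgn}(t-\ip s{u_0})\mathbf 1\{|t-\ip s{u_0}|\le1\}$ gives
\[
k(u)-k(u_0)=\int\min\{|\ip s{u-u_0}|,1\}\,d\nu\ge\min\{\|u-u_0\|,1\}\inf_{\|e\|=1}\int|\ip se|\,d\nu .
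\]
The infimum is positive, so a multiple of $k$ works.
\end{proof}

By (i) and Fubini's theorem, an almost sure property of $\bS$ holds, almost surely, for $\bS+tk$ at almost every $t$. We use this repeatedly. For a continuous path $\omega$, put $v_D(\omega)=\inf(\omega+D)$.

\begin{lemma}\label{lem:value}
Let $D,D_1,D_2$ be drifts.
\begin{enumerate}[label=(\roman*)]
\item Almost surely, $\bS+D$ has at most one minimizer. Each $cD_{K,\kappa}$ with $c>0$ is admissible.
\item If $D$ is admissible and $k\in\mathcal H$, then almost surely $t\mapsto v_D(\bS+tk)$ is finite and concave on $\R$. At almost every $t$ its derivative is $k(w_t)$, where $w_t$ minimizes $\bS+tk+D$.
\item If $D_1,D_2$ are admissible and $v_{D_1}(\bS)-v_{D_2}(\bS)$ is almost surely constant, then $\overline D_1=\overline D_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $y\mapsto\min_{\|u\|\le R}\{\bS(u)+D(u)+\ip yu\}$ is finite and concave, and every minimizer is a supergradient. Hence the minimizer is unique for almost every $y$. By Fubini's theorem it is almost surely unique for some fixed $y$, and by Lemma~\ref{lem:shift}(i) and (iii) also for $y=0$. Let $R$ run through the integers.

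For $\kappa=0$, admissibility follows from compactness of $K$. For $\kappa>0$ we have $D_{K,\kappa}(u)\ge\|u\|^{1/\kappa}$. Since $\E\sup_{\|u\|\le2^j}|\bS(u)|=C2^{jh}$ and $h<1/\kappa$, the Borel--Cantelli lemma gives $\bS(u)=o(\|u\|^{1/\kappa})$ at infinity, so the infimum is attained.

(ii) The function is an infimum of affine functions and is at most zero. It is finite at almost every $t$, hence everywhere by concavity. The number $k(w_t)$ is a supergradient at $t$.

(iii) Call the constant $c$. In Class I, $v_{D_i}(\bS)=-D_i^*(-Y)$, where $D_i^*$ is the convex conjugate. These conjugates are finite almost everywhere, hence finite and continuous, and they vanish at zero. So they are equal, and so are $\overline D_i=D_i^{**}$.

In Class II, take $k$ from Lemma~\ref{lem:shift}(iv). Since $\bS+D_i$ is lower semicontinuous and bounded below,
\[
v_{D_i}(\bS+jk)-jk(u_0)\longrightarrow\bS(u_0)+D_i(u_0)\qquad(j\to\infty).
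\]
The left sides for $i=1,2$ differ by $c$ almost surely. Thus $D_1(u_0)=D_2(u_0)+c$ for every $u_0$, and $u_0=0$ gives $c=0$.
\end{proof}

If $D$ is admissible, then $\overline D\le D$ and $v_{\overline D}(\bS)=v_D(\bS)$. So $\overline D$ is admissible and $W_{\overline D}=W_D$. Self-similarity of $\bS$ gives
\begin{equation}\label{eq:scale}
W_{b^{-h}D(b\,\cdot)}\ed W_D/b,\qquad b>0 .
\end{equation}
In particular,
\begin{equation}\label{eq:type}
cW_{K,\kappa}\ed W_D,\quad\text{where }D=\overline D\text{ and }\{D\le t\}=c^{1-h\kappa}t^\kappa K\text{ for all }t>0 .
\end{equation}

\subsection{Passing to the Limit}
Part (i) below is the usual arg-min theorem for epi-convergence, as in \citet{Geyer} and \citet{Pflug}.

\begin{lemma}\label{lem:argmin}
Along a local sequence $(n_j,\delta_j)$, write $\D_j=\D_{n_j,\delta_j}$ and $U_j=(\hth_{n_j}-\theta_0)/\delta_j$.
\begin{enumerate}[label=(\roman*)]
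\item If $(U_j)$ is tight and $\D_j$ epi-converges to $D$, then $D$ is admissible and $U_j\cd W_D$.
\item If $U_j\to0$ in probability, then $\D_j(u_j)\to\infty$ whenever $u_j\to u\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every subsequence has a further one along which $(\bS_{n_j,\delta_j},U_j)$ converges in distribution to some $(\bS,U)$. Take an almost surely convergent representation. For any $u$, choose $u_j\to u$ with $\D_j(u_j)\to D(u)$. Optimality of $U_j$ gives
\[
\bS(U)+D(U)\le\liminf_j(\bS_{n_j,\delta_j}+\D_j)(U_j)\le\bS(u)+D(u).
\]
So $U$ minimizes $\bS+D$, and Lemma~\ref{lem:value}(i) identifies its law.

(ii) Otherwise some subsequential epi-limit has $D(u)<\infty$. By (i), zero minimizes $\bS+D$ almost surely. This is impossible, since $\PP(\bS(u)<-D(u))>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:suff}}
\emph{The set $K$ is a shape.} Only the inclusion $tK\subseteq K$ for $0<t<1$ needs proof. As the sets $E_\eps$ are nested, it suffices to find $\eps'\le\eps$ with $\rho(\eps')/\rho(\eps)\to t$. If $\kappa>0$, take $\eps'=t^{1/\kappa}\eps$. If $\kappa=0$, take the largest $\eps'=2^{-j}\eps$, $j\ge1$, with $\rho(\eps')\le t\rho(\eps)$, and use $\rho(2\eps')/\rho(\eps')\to1$.

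\emph{The rate.} The function $\rho(\eps)^h/\eps$ has index $h\kappa-1<0$. Asymptotic inversion gives $\eps_n$, regularly varying with index $-1/(2-2h\kappa)$. So $\delta_n=\rho(\eps_n)$ has index $-\beta$. The sequence $(n,\delta_n)$ is local, because in Class II we have $n\delta_n\sim(\rho(\eps_n)/\eps_n)^2\to\infty$.

\emph{Tightness.} Let $x_n=\hth_n-\theta_0$. Optimality gives $m(x_n)\le|\G_n(x_n)|$, and \ref{B2} gives
\[
\E\sup_{\|x\|\le\delta}|\G_n(x)|\le C\delta^h/\sqrt n,\qquad\delta\le\delta_0 .
\]
With \ref{B1}, this shows that $m(x_n)\to0$ in probability. Fix $\kappa'\in(\kappa,1/h)$ and a small $\eps_*>0$. For $j\ge1$ with $2^j\eps_n\le\eps_*$, Markov's inequality and Potter's bound give
\[
\PP\bigl(2^{j-1}\eps_n<m(x_n)\le2^j\eps_n\bigr)\le\frac{C\rho(2^j\eps_n)^h}{\sqrt n\,2^{j-1}\eps_n}\le C'2^{-j(1-h\kappa')} .
\]
Summing over large $j$ shows that $m(x_n)=O_P(\eps_n)$. Hence $x_n=O_P(\delta_n)$.

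\emph{The limit.} Let $D$ be a subsequential epi-limit of $\D_{n,\delta_n}$, or equivalently of $m(\delta_n\,\cdot)/\eps_n$. The latter function has sublevel sets $E_{t\eps_n}/\delta_n$, and $[E_{t\eps_n}]/\delta_n\to t^\kappa K$. By \eqref{eq:level},
\[
[\{D<t\}]\subseteq t^\kappa K\subseteq[\{D\le t\}]\qquad\text{for all }t>0 .
\]
Using the first inclusion at levels decreasing to $t$, we get $[\{D\le t\}]=t^\kappa K$. In particular $D\ge D_{K,\kappa}$. A path of $\bS$ has the same infimum over $A$ and over $[A]$, so
\[
v_D(\bS)=\inf_{t>0}\Bigl\{t+\inf_{\{D\le t\}}\bS\Bigr\}=v_{D_{K,\kappa}}(\bS).
\]
Therefore a minimizer of $\bS+D$ also minimizes $\bS+D_{K,\kappa}$. By Lemma~\ref{lem:argmin}(i), every subsequential limit of $x_n/\delta_n$ has the law of $W_{K,\kappa}$.\qed

\section{Proofs of Results in Section~\ref{sec:nec}}
\subsection{Proof of Proposition~\ref{prop:id}}
Define $W_i=W_{D_i}$ from the same $\bS$. Their common law is carried by the set where both drifts are finite. On that set let $f=D_1-D_2$. Adding the inequalities
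\begin{equation}\label{eq:exchange}
\bS(W_1)+D_1(W_1)\le\bS(W_2)+D_1(W_2),\qquad \bS(W_2)+D_2(W_2)\le\bS(W_1)+D_2(W_1)
\end{equation}
gives $f(W_1)\le f(W_2)$. The two sides have the same law, so they are equal almost surely. Both inequalities in \eqref{eq:exchange} are then equalities, and uniqueness gives $W_1=W_2$ almost surely.

Fix $k\in\mathcal H$. Almost surely, the functions $\bS+tk+D_1$ and $\bS+tk+D_2$ have the same minimizer for almost every $t$. By Lemma~\ref{lem:value}(ii), the locally Lipschitz function $t\mapsto(v_{D_1}-v_{D_2})(\bS+tk)$ has derivative zero almost everywhere, so it is constant. Lemma~\ref{lem:shift}(ii) shows that $(v_{D_1}-v_{D_2})(\bS)$ is almost surely constant. Lemma~\ref{lem:value}(iii) finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:nec}}
Put $\delta_n=1/r_n$, $\D_n=\D_{n,\delta_n}$ and $\eta_n=\delta_n^h/\sqrt n$, so that $\D_n=m(\delta_n\,\cdot)/\eta_n$.

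\medskip\noindent\emph{Step 1: the sequence $(n,\delta_n)$ is local.}
Consistency and $\PP(W=0)<1$ give $\delta_n\to0$. In Class II, choose $x_n\in E_{1/n}$ with $\delta_n':=\|x_n\|\ge\rho(1/n)/2$. By \ref{B1} and \ref{B3}, the sequence $(n,\delta_n')$ is local, and
\[
\D_{n,\delta_n'}(x_n/\delta_n')\le(n\delta_n')^{-1/2}\to0 .
\]
If $\delta_n/\delta_n'\to0$ along a subsequence, then $(\hth_n-\theta_0)/\delta_n'\to0$ in probability along it. This contradicts Lemma~\ref{lem:argmin}(ii), applied where the unit vectors $x_n/\delta_n'$ converge. Hence $n\delta_n\to\infty$.

Let $\mathcal L$ be the set of subsequential epi-limits of $(\D_n)$. By Lemma~\ref{lem:argmin}(i), each $D\in\mathcal L$ is admissible with $W_D\ed W$. In particular, $D$ is finite at some non-zero point. By Proposition~\ref{prop:id}, there is a single drift $G$ such that
\[
\overline D=G\qquad\text{for all }D\in\mathcal L .
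\]

\medskip\noindent\emph{Step 2: the rate is regularly varying.}
Fix $\lambda>0$, and put $n'=\lfloor\lambda n\rfloor$ and $a_n=\delta_{n'}/\delta_n$. Suppose that $a_n\to0$ along a subsequence. Then $(\hth_{n'}-\theta_0)/\delta_n\to0$ in probability. Since $\D_{n',\delta_n}=\sqrt{n'/n}\,\D_n$, Lemma~\ref{lem:argmin}(ii) yields an element of $\mathcal L$ that is infinite away from zero, a contradiction. Exchanging the roles of $n$ and $n'$ excludes $a_n\to\infty$.

Let $a\in(0,\infty)$ be a limit point of $(a_n)$. The identity
\[
\D_{n'}(u)=\sqrt{n'/n}\;a_n^{-h}\,\D_n(a_nu)
\]
shows that $\sqrt\lambda\,a^{-h}D(a\,\cdot)\in\mathcal L$ for some $D\in\mathcal L$. Therefore
\begin{equation}\label{eq:functional}
G(u)=\sqrt\lambda\,a^{-h}G(au)\qquad\text{for all }u .
\end{equation}
If $a'$ is another limit point, then $b=a/a'$ satisfies $G=b^{-h}G(b\,\cdot)$. By \eqref{eq:scale}, $W\ed W/b$, which forces $b=1$. So $a_n$ converges for every $\lambda$. It follows that $(\delta_n)$ is regularly varying with some index $-\beta\le0$, and that $a=\lambda^{-\beta}$.

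Set $\kappa=\beta/(1/2+h\beta)\in[0,1/h)$ and $K'=\{G\le1\}$. With $t=\lambda^{1/2+h\beta}$, equation \eqref{eq:functional} gives
\begin{equation}\label{eq:homog}
\{G\le t\}=t^\kappa K'\qquad\text{for all }t>0 .
\end{equation}
The set $K'=[K']$ is closed and is not $\{0\}$. It is also bounded. Indeed, if $u_j\in K'$ and $\|u_j\|\to\infty$, then $\PP(\bS(u_j)+1<-z)\to1/2$ for every $z$. This would give $\PP(v_G(\bS)=-\infty)\ge1/2$, whereas $G$ is admissible.

\medskip\noindent\emph{Step 3: for $D\in\mathcal L$ and $s>0$, we have $[\{D\le s\}]=s^\kappa K'$.}
In Class II this is \eqref{eq:homog}. In Class I, one inclusion follows from $D\ge G$. For the other, fix $y$ and let $\sigma=\max_{x\in K'}\ip yx\ge0$. It suffices to find $u$ with $D(u)\le s$ and $\ip yu=s^\kappa\sigma$. If $\sigma=0$, take $u=0$. Assume that $\sigma>0$.

If $0<\kappa<1$, choose $b>0$ so that the strictly concave function $r\mapsto b\sigma r^\kappa-r$ is maximized at $r=s$. By \eqref{eq:homog}, $D^*(by)=G^*(by)=b\sigma s^\kappa-s$. The drift $D\ge G$ grows superlinearly, so the supremum defining $D^*(by)$ is attained at some $u$. With $r=D(u)$ we have $u\in r^\kappa K'$, and hence
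\[
b\sigma s^\kappa-s=b\ip yu-r\le b\sigma r^\kappa-r .
\]
This forces $r=s$ and $\ip yu=s^\kappa\sigma$.

If $\kappa=0$, then $D^*(y)=G^*(y)=\sigma$, and the supremum is attained at some $u\in K'$. From $\sigma=\ip yu-D(u)\le\sigma-D(u)$ we get $D(u)=0$ and $\ip yu=\sigma$.

\medskip\noindent\emph{Step 4: nearly optimal parameters stay at the scale $\delta_n$.}
Fix $t>0$. Suppose that along a subsequence there are $x_n\in E_{t\eta_n}$ such that $\delta_n':=\|x_n\|$ satisfies $\delta_n'/\delta_n\to\infty$. By \ref{B1} and Step 1, $(n,\delta_n')$ is local. We have $(\hth_n-\theta_0)/\delta_n'\to0$ in probability, while
\[
\D_{n,\delta_n'}(x_n/\delta_n')\le t(\delta_n/\delta_n')^h\to0 .
\]
This contradicts Lemma~\ref{lem:argmin}(ii). So the sets $\{\D_n\le t\}=E_{t\eta_n}/\delta_n$ are uniformly bounded for large $n$.

\medskip\noindent\emph{Step 5: conclusion.}
By Step 4, every subsequence has a further one along which \eqref{eq:level} applies, with some $D\in\mathcal L$. Step 3 gives $s^\kappa K'\subseteq[F]\subseteq t^\kappa K'$ for all $s<t$, so $[F]=t^\kappa K'$. Hence $[E_{t\eta_n}]/\delta_n\to t^\kappa K'$ along the whole sequence, for every $t>0$.

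Let $n(\eps)$ be the first $n$ with $\eta_n\le\eps$. Since $\eta_{n+1}/\eta_n\to1$, we have $\eta_{n(\eps)}\sim\eps$ as $\eps\downarrow0$. The sets $E_\eps$ are nested, so
\begin{equation}\label{eq:final}
[E_{t\eps}]/\delta_{n(\eps)}\to t^\kappa K'\qquad\text{for every }t>0 .
\end{equation}
Let $R>0$ be the radius of $K'$. Taking radii in \eqref{eq:final} gives $\rho(t\eps)/\delta_{n(\eps)}\to t^\kappa R$. Thus \ref{R} holds with $K=K'/R$.

By Theorem~\ref{thm:suff}, the normalization $1/\rho(\eps_n)$ gives the limit $W_{K,\kappa}$, which is not almost surely zero. Convergence of types then gives $r_n\rho(\eps_n)\to c\in(0,\infty)$ and $W\ed cW_{K,\kappa}$. Finally, by \eqref{eq:type} and Proposition~\ref{prop:id}, the law of $W$ determines the sets $c^{1-h\kappa}t^\kappa K$ for $t>0$. These determine $\kappa$, $K$ and $c$.\qed

\subsection{Proof of Corollary~\ref{cor:classical}}
We keep the notation of the preceding proof. If $W\ed W_q$, then $G=q$ by Proposition~\ref{prop:id}, so $\kappa=1/2$ and $K'=\{q\le1\}$. At the stated rates $\eta_n=\delta_n^2$, and \eqref{eq:final} is the asserted convergence.

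Conversely, that convergence gives \ref{R} with $\rho(\eps)\sim R\sqrt\eps$ and $RK=\{q\le1\}$. Then $r_n\rho(\eps_n)\to R^{2/(2-h)}$, and Theorem~\ref{thm:suff} together with \eqref{eq:type} gives the limit $W_q$.

In Class I, $W_q\sim N(0,V^{-1}\Sigma V^{-1})$. Every non-singular mean zero normal law has this form for some positive definite $V$, which proves the last statement.\qed

\subsection{Proof of Corollary~\ref{cor:chernoff}}
If $\Theta$ is Chernoff regular with tangent cone $\mathcal T\ne\{0\}$, then $[E_\eps]/\sqrt\eps\to[\mathcal T\cap\{q\le1\}]$, and Theorem~\ref{thm:suff} applies.

Conversely, assume \eqref{eq:limit}, and put $F_n=(\Theta-\theta_0)/\delta_n$ and $c_n=\delta_n^2/\eta_n$. The function $\D_n$ is infinite outside $F_n$. On $F_n$ it equals $c_n(1+o(1))q$, uniformly on bounded sets. Take any subsequence along which $F_n$ converges to a closed set $F$ and $c_n\to c\in[0,\infty]$.

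If $c=\infty$, an element of $\mathcal L$ is infinite away from zero, which is impossible. If $c=0$, then $G$ takes only the values $0$ and $\infty$, so $\kappa=0$. This contradicts $\rho(\eps)=O(\sqrt\eps)$. Hence $0<c<\infty$, and the epi-limit $D$ equals $cq$ on $F\ne\{0\}$ and is infinite elsewhere.

It follows that $G\ge cq$, with equality exactly on $F$. In Class II this is immediate. In Class I, the tangent plane of $cq$ at a point $u\notin F$ can be raised by $c\inf_{x\in F}q(x-u)>0$ and still lie below $D$, so $G(u)>cq(u)$. Thus $c=\min_{u\ne0}G(u)/q(u)$ and $F=\{G=cq\}$ do not depend on the subsequence, and $F_n\to F$. Since $\delta_{n+1}/\delta_n\to1$, we conclude that $(\Theta-\theta_0)/\delta\to F$ as $\delta\downarrow0$.\qed

\section{Proofs of Results in Section~\ref{sec:med}}
\subsection{Proof of Proposition~\ref{prop:ang}}
Write $D_i=D_{K_i,\kappa}$. These drifts are positively homogeneous of degree $\alpha=1/\kappa>h$, and $D_i(u)\ge\|u\|^\alpha$.

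\medskip\noindent\emph{Step 1: for each $k\in\mathcal H$, almost surely $v_{D_i}(\bS+tk)<0$ for all $t$.}
In Class II, fix a non-zero $x\in K_i$. The process $r\mapsto\bS(rx)$ is a non-degenerate Brownian motion, so $\liminf_{r\downarrow0}\bS(rx)/\sqrt r=-\infty$. Both $k(rx)$ and $D_i(rx)$ are $o(\sqrt r)$, which proves the claim.

In Class I, write $k=\ip y\cdot$. Since $\alpha>1$ and zero is in the relative interior of $K_i$, the value is negative unless $Y+ty\in K_i^\perp$. This requires $Y$ to lie in $K_i^\perp+\R y$, a proper subspace because $\dim K_i\ge2$.

In particular, $W_i\ne0$ almost surely.

\medskip\noindent\emph{Step 2: a variational formula for the ratio of the drifts.}
For $c>0$, define $W^c=W_{cD_2}$ from the same $\bS$ as $W_1$. By \eqref{eq:scale}, it has the law of a positive multiple of $W_2$. So its direction has the same law as that of $W_1$. Consequently both drifts are almost surely finite at $W_1$ and at $W^c$. The ratio $\varphi=D_1/D_2$ depends only on the direction, so $\varphi(W^c)\ed\varphi(W_1)$.

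The inequalities \eqref{eq:exchange} for $D_1$ and $cD_2$ give $(D_1-cD_2)(W_1)\le(D_1-cD_2)(W^c)$. Hence
\[
\{\varphi(W^c)<c\}\subseteq\{\varphi(W_1)<c\}.
\]
These events have equal probability, so they coincide almost surely, simultaneously for all rational $c$. For each rational $c>\varphi(W_1)$ we therefore have
\[
v_{D_1}(\bS)\le\bS(W^c)+D_1(W^c)\le\bS(W^c)+cD_2(W^c)\le\bS(u)+cD_2(u)\qquad\text{for all }u .
\]
Define
\begin{equation}\label{eq:Q}
Q(\omega)=\sup\left\{\frac{(v_{D_1}(\omega)-\omega(u))_+}{D_2(u)}:\ 0<D_2(u)<\infty\right\}.
\end{equation}
Letting $c\downarrow\varphi(W_1)$ gives $Q(\bS)\le\varphi(W_1)$, and the choice $u=W_1$ gives equality. Thus, almost surely, $Q(\bS)\in(0,\infty)$ and the supremum is attained at the minimizer of $\bS+D_1$.

\medskip\noindent\emph{Step 3: $Q(\bS)$ is constant.}
Fix $k\in\mathcal H$, and write $\omega_t=\bS+tk$ and $v(t)=v_{D_1}(\omega_t)$. The following holds almost surely. On a compact interval of $t$, the function $v$ is Lipschitz by Lemma~\ref{lem:value}(ii), and is bounded above by a negative number by Step 1. As $\omega_t(0)=0$, there is $r_0>0$ such that the points with $\|u\|<r_0$ contribute zero to \eqref{eq:Q} throughout this interval. Each remaining term is Lipschitz in $t$ with constant at most $(\operatorname{Lip}(v)+|k(u)|)/\|u\|^\alpha$. This is bounded over $\|u\|\ge r_0$, because $k$ is bounded in Class II and $\alpha>1$ in Class I. Since $Q(\omega_t)$ is finite for almost every $t$, it is locally Lipschitz in $t$.

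At almost every $t$, the function $Q(\omega_t)$ is differentiable, the supremum is attained at the minimizer $w_t$ of $\omega_t+D_1$, and $v'(t)=k(w_t)$. At such a point,
\[
s\mapsto\frac{v(s)-\omega_s(w_t)}{D_2(w_t)}
\]
lies below $Q(\omega_s)$, equals it at $s=t$, and has derivative zero there. So the derivative of $Q(\omega_t)$ vanishes almost everywhere, and $Q(\bS+k)=Q(\bS)$. By Lemma~\ref{lem:shift}(ii), $Q(\bS)$ is almost surely equal to a constant $c\in(0,\infty)$.

\medskip
By \eqref{eq:Q}, $\bS+cD_2\ge v_{D_1}(\bS)$ everywhere, with equality at $W_1$. Thus $v_{cD_2}(\bS)=v_{D_1}(\bS)$ almost surely, and Lemma~\ref{lem:value}(iii) gives $D_1=cD_2$. Both shapes have radius one, so $c=1$ and $K_1=K_2$.\qed

\subsection{Proof of Theorem~\ref{thm:med}}
By Theorem~\ref{thm:nec} we may take $W=W_{K,\kappa}$. Since $\bS(-\,\cdot)\ed\bS$, we have $-W\ed W_{-K,\kappa}$. So (b) and (c) are equivalent, by \eqref{eq:type} and Proposition~\ref{prop:id}.

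In Class II, $\PP(W=0)=0$ by Proposition~\ref{prop:ang}. In Class I, $W=0$ exactly when $Y$ belongs to the convex cone
\[
\mathcal C=\{y:\ip yx\ge0\text{ for all }x\in K\}.
\]
Under (c), $\mathcal C=K^\perp$ is a null set. Whenever $\PP(W=0)=0$, Fubini's theorem gives $\PP(\ip aW=0)=0$ for almost every $a$. For such $a$, let $\pi_a=\PP(\ip aW>0)$. The median bias tends to $|\pi_a-1/2|$. The miscoverage of HulC tends to $\pi_a^B+(1-\pi_a)^B$, which exceeds $2^{1-B}$ unless $\pi_a=1/2$. This proves that (c) implies (a), and that (a) and (d) are equivalent when $\PP(W=0)=0$.

Now assume (a). The portmanteau theorem gives
\begin{equation}\label{eq:half}
\PP(\ip aW\ge0)\ge1/2\quad\text{and}\quad\PP(\ip aW\le0)\ge1/2\qquad\text{for almost every }a .
\end{equation}
In Class I, suppose that $\mathcal C$ has an interior point $a$. Then $\ip ax>0$ for every non-zero $x\in K$, so $\PP(\ip aW\le0)=\PP(Y\in\mathcal C)$. This is less than $1/2$, because $K$ contains two linearly independent vectors. The interior of $\mathcal C$ has positive measure, so \eqref{eq:half} is contradicted. Hence $\mathcal C$ is null, and $\PP(W=0)=0$ in both classes.

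Let $U=W/\|W\|$. We next show that $U\ed-U$, a known consequence of \eqref{eq:half} \citep{RS} with a short proof. We have $\E\operatorname{sgn}\ip aU=0$ for almost every $a$. Integrating over $a\sim N(te,I_p)$ gives
\[
\E[2\Phi(t\ip eU)-1]=0\qquad\text{for all }t\in\R,\ e\in\R^p,
\]
where $\Phi$ is the standard normal distribution function. All odd Taylor coefficients of $2\Phi-1$ are non-zero. So all odd moments of the bounded variable $\ip eU$ vanish, and $U\ed-U$.

In Class I we must still check that zero is in the relative interior of $K$. If $y\in\mathcal C$, then $\ip yU\ge0$, so symmetry gives $\ip yW=0$ almost surely. Since $W=\nabla D_{K,\kappa}^*(-Y)$, the conjugate is constant along lines parallel to $y$. Hence $D^*_{K,\kappa}(\pm y)=0$, which means that $y\in K^\perp$. Thus $\mathcal C=K^\perp$, as required.

Proposition~\ref{prop:ang}, applied to $K$ and $-K$, now gives (c).\qed

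\subsection{Proof of Corollary~\ref{cor:extrap}}
We first show that $W=W_{K,\kappa}$ has no atom at any $u\ne0$. In Class I, it is a homogeneous function of $Y$ of positive degree $\kappa/(1-\kappa)$, and $\|Y\|$ has a continuous law given the direction of $Y$. In Class II, if $D_{K,\kappa}(u)<\infty$, the objective along the ray through $u$ is a Brownian motion with a drift that is smooth near $u$. Almost surely it has no local minimum at that fixed point.

Let $\gamma_0=1/(2^\beta-1)$, so that $(1+\gamma_0)2^{-\beta}=\gamma_0$. By Theorems~\ref{thm:nec} and~\ref{thm:suff},
\[
\frac{\hth_{2n}^{(j)}+\gamma_0(\hth_{2n}^{(j)}-\hth_n^{(j)})-\theta_0}{\rho(\eps_n)}\cd\gamma_0(W'-W),
\]
where $W'$ is an independent copy of $W$. The limit is symmetric and almost surely non-zero. So for almost every $a$, the range of the $B$ corresponding contrasts covers $\ip a{\theta_0}$ with probability tending to $1-2^{1-B}$. Since $0\le\gamma_0\le\gamma$, this range is contained in the stated one.\qed

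\end{document}
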